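\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bigo}{\mathcal{O}}

\title{A short proof of the stage bounds for Chebyshev and RKC integrators in stiff optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An explicit stabilized method is useful in optimal control only if the stages of the associated costate scheme remain moderate in size. For the undamped Chebyshev method and their formulation of the undamped RKC method, Almuslimani and Vilmart proved that the stability functions of these stages are bounded by one on the standard real stability interval. In this paper we prove their theorem in a few lines, by reducing it to the inequality $|\sin j\theta|\le j|\sin\theta|$. After a rescaling, the same computation gives the bound on the corresponding interval for every positive damping parameter, a case they had checked numerically. It also shows that the Runge-Kutta weights of both methods are positive.
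\end{abstract}

\section{Introduction}

In this paper, we revisit the stability analysis of two explicit integrators for control problems
\begin{equation}\label{eq:P}
\min_u\ \Psi(y(T));\qquad \dot y(t)=f(u(t),y(t)),\quad t\in[0,T];\qquad y(0)=y^0,
\end{equation}
with state $y(t)\in\R^n$, control $u(t)\in\R^m$, and smooth data $f$ and $\Psi$.

Once a Runge-Kutta method is chosen for the state, the discrete optimality conditions dictate a second method for the costate. This mechanism was analyzed by Hager \cite{Hager00}, and its link with symplectic partitioned methods is developed in \cite{BL06,SS16}. For stiff dissipative problems, Almuslimani and Vilmart \cite{AV21} proposed to discretize the state by the first order Chebyshev method or by a variant of the second order Runge-Kutta-Chebyshev (RKC) method \cite{HoS80}. These methods have many stages, and bounds for the stages of the state do not automatically carry over to the costate, as the example of ROCK2 in \cite{AV21} shows.

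The main result of their analysis, \cite[Theorem~3.6]{AV21}, states that without damping the stability functions of all the costate stages are bounded by $1$ on the standard real stability interval. Its proof, the only one we know of, expands each stage in Chebyshev polynomials of the first kind and derives a recurrence in two indices for the coefficients. A separate lemma solves this recurrence to show that the coefficients are nonnegative, and a determinant identity handles the last stage. For positive damping, which is what one uses in practice, the bound is supported there by numerical checks up to $200$ stages \cite[Remark~3.8]{AV21}.

The proof given here needs no expansion, no coefficient lemma and no determinants. Before normalization, the costate stages obey the recurrence of $\sin((j+1)\theta)$, and the bound can be read off. With damping, the normalized intermediate stages are $U_j(x)/U_j(\omega_0)$, where $U_j$ is the Chebyshev polynomial of the second kind and $|x|\le\omega_0$, so this case follows as well.

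The closest earlier idea is due to Verwer, Hundsdorfer and Sommeijer \cite{VHS90}. They showed that perturbations of the stages of the forward Chebyshev and RKC schemes are propagated by multiples of the $U_j$; see \cite{KLP14} for the general theory of such perturbations. A Lagrange multiplier measures the sensitivity to a perturbation of its constraint, so our computation is the backward counterpart of theirs. It can also be viewed as Clenshaw's summation \cite{Cle55} applied to a single Chebyshev polynomial. The quotient $U_{s-1}(x)/U_{s-1}(\omega_0)$ occurs in the stochastic integrator of \cite{AAV18}. All the facts on Chebyshev polynomials that we use are classical, and our contribution is their application to the costate schemes of \cite{AV21}. The proofs take only definitions from that paper.

Section~\ref{sec:pre} fixes the notation and recalls the two methods. Section~\ref{sec:main} contains the short proof (Theorem~\ref{th:stab}), followed by two complements on damping and on the order. Section~\ref{sec:num} checks the formulas on an example.

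\section{Preliminaries}\label{sec:pre}

\subsection{Optimality conditions and double adjoint}

With $H(u,y,p)=p^Tf(u,y)$, the first order optimality conditions of \eqref{eq:P} are
\begin{equation}\label{eq:oc}
\dot y=f(u,y),\qquad \dot p=-\nabla_yH(u,y,p),\qquad \nabla_uH(u,y,p)=0,
\end{equation}
together with $y(0)=y^0$ and $p(T)=\nabla\Psi(y(T))$. Suppose that the state is discretized by a Runge-Kutta method $(a_{ij},b_i)$ with nonzero weights. The discrete optimality conditions then integrate $p$ backward in time with the method $(b_ja_{ji}/b_i,\,b_i)$ \cite{Hager00}. Following \cite{AV21}, we call it the \emph{double adjoint} of $(a_{ij},b_i)$.

\subsection{Explicit stabilized methods}

The Chebyshev polynomials of the first and second kind are defined by
\begin{equation}\label{eq:TU}
\begin{aligned}
T_0&=1,& T_1&=x,& T_j&=2xT_{j-1}-T_{j-2}\quad (j\ge2),\\
U_{-1}&=0,& U_0&=1,& U_j&=2xU_{j-1}-U_{j-2}\quad (j\ge1).
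\end{aligned}
\end{equation}
Fix a number of stages $s$ and a damping parameter $\eta\ge0$, and put $\omega_0=1+\eta/s^2$ and $t_i=T_i(\omega_0)$. The two methods differ only in the values of two constants:
\begin{equation}\label{eq:par}
\begin{aligned}
&\text{Chebyshev } (s\ge1):& \omega&=\frac{T_s(\omega_0)}{T_s'(\omega_0)},& \sigma&=1,\\
&\text{RKC } (s\ge2):& \omega&=\frac{T_s'(\omega_0)}{T_s''(\omega_0)},& \sigma&=\frac{T_s(\omega_0)T_s''(\omega_0)}{T_s'(\omega_0)^2}.
\end{aligned}
\end{equation}
RKC is not defined for $s=1$, because $T_1''=0$. In the notation of \cite{AV21}, $\omega$ is $\omega_1$ or $\omega_2$, and $\sigma=1-a_s$ for RKC. Set
\begin{equation}\label{eq:munu}
\mu_1=\frac{\omega}{\omega_0},\qquad
\mu_i=\frac{2\omega t_{i-1}}{t_i},\qquad
\nu_i=\frac{2\omega_0t_{i-1}}{t_i}\qquad(i\ge2).
\end{equation}
One step of size $h=T/N$ for the state reads
\begin{equation}\label{eq:state}
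\begin{split}
y_{k0}&=y_k,\qquad y_{k1}=y_{k0}+\mu_1hK_1,\\
y_{ki}&=\mu_ihK_i+\nu_iy_{k,i-1}+(1-\nu_i)y_{k,i-2},\qquad i=2,\dots,s,\\
y_{k+1}&=(1-\sigma)y_k+\sigma y_{ks},
\end{split}
\end{equation}
where $K_i=f(u_{k,i-1},y_{k,i-1})$.

\section{Analysis of the methods for optimal control}\label{sec:main}

\subsection{The costate recurrence}

The costate schemes of \cite[Theorems~3.3 and~3.5]{AV21} involve the normalizing factors
\begin{equation}\label{eq:alpha}
\alpha_{s+1}=0,\quad \alpha_s=\sigma,\quad
\alpha_i=\nu_{i+1}\alpha_{i+1}+(1-\nu_{i+2})\alpha_{i+2},\quad i=s-1,\dots,1.
\end{equation}
Write $G_i=\nabla_yH(u_{k,i-1},y_{k,i-1},p_{ki})$. After clearing denominators, both schemes take the form
\begin{equation}\label{eq:costate}
\begin{split}
p_{ks}&=p_{k+1},\\
\alpha_ip_{ki}&=\alpha_{i+1}\big(\mu_{i+1}hG_{i+1}+\nu_{i+1}p_{k,i+1}\big)+(1-\nu_{i+2})\alpha_{i+2}p_{k,i+2},\\
p_k=p_{k0}&=\alpha_1\big(\mu_1hG_1+p_{k1}\big)+(1-\nu_2)\alpha_2p_{k2}+(1-\sigma)p_{k+1},
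\end{split}
\end{equation}
where $i=s-1,\dots,1$ and terms containing $\alpha_{s+1}$ are absent. They are completed by $p_N=\nabla\Psi(y_N)$ and $\nabla_uH(u_{k,i-1},y_{k,i-1},p_{ki})=0$ for $i=1,\dots,s$. We check in Theorem~\ref{th:order} that \eqref{eq:costate} is the double adjoint of \eqref{eq:state}, but the stability proofs do not need this.

For the linear test problem $\dot y=\lambda y$ we have $hG_i=zp_{ki}$ with $z=h\lambda$. The \emph{stability functions of the stages} are defined by
\[
p_{k,s-j}=R_{s,j}(z)\,p_{k+1},\qquad j=0,\dots,s.
\]
The first two lines of \eqref{eq:costate} say that $\alpha_{s-j}p_{k,s-j}=P_j(z)p_{k+1}$ for $j<s$, where $P_{-1}=0$, $P_0=\sigma$, and
\begin{equation}\label{eq:rec}
P_j=(\nu_{s-j+1}+\mu_{s-j+1}z)P_{j-1}+(1-\nu_{s-j+2})P_{j-2},\qquad 1\le j<s.
\end{equation}
At $z=0$ this is \eqref{eq:alpha}, so $\alpha_{s-j}=P_j(0)$. The proofs below show that these numbers are positive. Thus
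\begin{equation}\label{eq:R}
\begin{split}
R_{s,j}(z)&=P_j(z)/P_j(0),\qquad 0\le j<s,\\
R_{s,s}(z)&=(1+\mu_1z)P_{s-1}(z)+(1-\nu_2)P_{s-2}(z)+1-\sigma.
\end{split}
\end{equation}

\subsection{Stability without damping}

\begin{theorem}[Theorem 3.6 in \cite{AV21}]\label{th:stab}
Let $\eta=0$. For the Chebyshev method with $s\ge1$ (resp.\ the RKC method with $s\ge2$), we have $|R_{s,j}(z)|\le1$ for all $j=0,\dots,s$ and all $z\in[-2s^2,0]$ (resp.\ $z\in[-\frac23(s^2-1),0]$).
\end{theorem}

\begin{proof}
Since $T_i(1)=1$, $T_s'(1)=s^2$ and $T_s''(1)=s^2(s^2-1)/3$, in both cases $0<\sigma\le1$ and the interval is $[-2/\omega,0]$. We may therefore write $1+\omega z=\cos\theta$ with $\theta\in[0,\pi]$. As $\mu_1=\omega$, and $\mu_i=2\omega$, $\nu_i=2$ for $i\ge2$, the recurrence \eqref{eq:rec} becomes
\[
P_j=2\cos\theta\,P_{j-1}-P_{j-2},\qquad P_{-1}=0,\quad P_0=\sigma.
\]
Its solution is $P_j=\sigma\sin((j+1)\theta)/\sin\theta$, extended by continuity to $\theta=0,\pi$. In particular $P_j=\sigma(j+1)$ at $z=0$, and \eqref{eq:R} gives
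\[
R_{s,j}=\frac{\sin((j+1)\theta)}{(j+1)\sin\theta}\quad(j<s),\qquad
R_{s,s}=1-\sigma+\sigma\cos(s\theta),
\]
where we used $\cos\theta\sin(s\theta)-\sin((s-1)\theta)=\sin\theta\cos(s\theta)$. The first expression lies in $[-1,1]$, by induction from $|\sin((j+1)\theta)|\le|\sin(j\theta)|+|\sin\theta|$. The second is a convex combination of $1$ and $\cos(s\theta)$.
\end{proof}

This completes the proof of the theorem of \cite{AV21}. The rest of the paper consists of complements.

\subsection{Stability with damping}

The next result establishes the bound observed numerically in \cite[Remark~3.8]{AV21}, and determines the exact real interval on which it holds.

\begin{theorem}\label{th:damp}
Let $\eta\ge0$, and consider the Chebyshev method with $s\ge1$ or the RKC method with $s\ge2$. Put $x=\omega_0+\omega z$. Then, for $0\le j<s$,
\begin{equation}\label{eq:closed}
\alpha_{s-j}=\frac{\sigma t_{s-j}}{t_s}U_j(\omega_0)>0,\qquad
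R_{s,j}(z)=\frac{U_j(x)}{U_j(\omega_0)},
\end{equation}
and
\begin{equation}\label{eq:last}
R_{s,s}(z)=1-\sigma+\sigma\frac{T_s(x)}{T_s(\omega_0)}.
\end{equation}
For real $z$, we have $\max_{0\le j\le s}|R_{s,j}(z)|\le1$ if and only if $z\in[-2\omega_0/\omega,0]$.
\end{theorem}

We first collect the classical facts that replace the trigonometric ones.

\begin{lemma}\label{lem}
Let $\omega_0\ge1$.
\begin{enumerate}
\item[(i)] $T_j=U_j-xU_{j-1}=xU_{j-1}-U_{j-2}$ for $j\ge1$.
\item[(ii)] For $j\ge0$ and $x\in[-\omega_0,\omega_0]$, we have $|T_j(x)|\le T_j(\omega_0)$ and $|U_j(x)|\le U_j(\omega_0)$. Both upper bounds are at least $1$.
\item[(iii)] The constants \eqref{eq:par} satisfy $\omega>0$ and $0<\sigma\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The sequence $U_j-xU_{j-1}$, $j\ge0$, starts with $1,x$ and obeys the recurrence of the $T_j$. The second equality is \eqref{eq:TU}.

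(ii) For $T_j$, use $T_j(\cos\theta)=\cos(j\theta)$ and $|T_j(\pm\cosh\xi)|=\cosh(j\xi)$. For $U_j$, start from $U_0=1$ and use (i) inductively:
\[
|U_j(x)|\le|x|\,|U_{j-1}(x)|+|T_j(x)|\le\omega_0U_{j-1}(\omega_0)+T_j(\omega_0)=U_j(\omega_0).
\]
The last equality also gives $U_j(\omega_0)\ge1$.

(iii) The zeros $x_1,\dots,x_s$ of $T_s$ lie in $(-1,1)$, so $r_i=1/(\omega_0-x_i)>0$. At $\omega_0$ we have $T_s'/T_s=\sum_ir_i>0$ and, for $s\ge2$,
\[
0<T_s''/T_s=\sum_{i\ne l}r_ir_l<(T_s'/T_s)^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:damp}]
By \eqref{eq:munu} and $t_i=2\omega_0t_{i-1}-t_{i-2}$,
\[
1+\mu_1z=\frac{x}{t_1},\qquad
\nu_i+\mu_iz=2x\,\frac{t_{i-1}}{t_i},\qquad
1-\nu_i=-\frac{t_{i-2}}{t_i}\qquad(i\ge2).
\]
Dividing \eqref{eq:rec} by $t_{s-j}$, we see that $Q_j=P_j/t_{s-j}$ satisfies
\[
Q_j=2xQ_{j-1}-Q_{j-2},\qquad Q_{-1}=0,\quad Q_0=\sigma/t_s.
\]
Hence $Q_j=\sigma U_j(x)/t_s$, which gives \eqref{eq:closed}. The second line of \eqref{eq:R} becomes $R_{s,s}=xQ_{s-1}-Q_{s-2}+1-\sigma$, and this is \eqref{eq:last} by Lemma~\ref{lem}(i).

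For real $z$, the condition $z\in[-2\omega_0/\omega,0]$ means $|x|\le\omega_0$. It is sufficient by Lemma~\ref{lem}(ii) and (iii), and it is necessary because $R_{s,1}(z)=x/\omega_0$.
\end{proof}

\begin{remark}
The interval $[-2\omega_0/\omega,0]$ is the standard real stability interval of the two methods, see e.g.\ \cite[Sect.~2.2]{CR22}. For RKC with odd $s$, the function $R_{s,s}$ takes the value $1-2\sigma\in(-1,1)$ at the left endpoint, so it remains bounded by $1$ somewhat further. The first stage $R_{s,1}$ does not.
\end{remark}

\subsection{Weights and order}

For completeness, we also recover the identification of the double adjoint and the order of the schemes \cite[Theorems~3.3, 3.5 and~3.9]{AV21}. Both require nonzero weights, which \eqref{eq:closed} now provides. The argument is the usual discrete duality between a scheme and its adjoint, see \cite{SS16}.

\begin{theorem}\label{th:order}
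Fix $\eta\ge0$ and $s\ge1$ for the Chebyshev method (resp.\ $s\ge2$ for RKC).
\begin{enumerate}
\item[(i)] The scheme \eqref{eq:state} is a Runge-Kutta method with weights $b_i=\mu_i\alpha_i>0$, and \eqref{eq:costate} is its double adjoint.
\item[(ii)] Assume that $\nabla_u^2H$ is invertible along a solution of \eqref{eq:oc}, so that $\nabla_uH=0$ locally defines $u=\phi(y,p)$, and take the stage controls on this branch. Then \eqref{eq:state}, \eqref{eq:costate} form a partitioned Runge-Kutta method of order $1$ (resp.\ $2$) for \eqref{eq:oc}: the local error is $\bigo(h^2)$ (resp.\ $\bigo(h^3)$).
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Regard the $K_i$ and $G_i$ as arbitrary vectors, and set $b_i=\mu_i\alpha_i$, which is positive by \eqref{eq:closed}. By induction, $y_{k,i-1}=y_k+h\sum_{j<i}a_{ij}K_j$ for some constants $a_{ij}$, and we put $a_{ij}=0$ for $j\ge i$. Take the scalar product of the equation for $y_{ki}$ in \eqref{eq:state} with $\alpha_ip_{ki}$, sum over $i=1,\dots,s$, and use \eqref{eq:costate}. This yields
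\[
p_{k+1}\cdot y_{k+1}-p_k\cdot y_k=h\sum_{i=1}^sb_i\big(p_{ki}\cdot K_i-G_i\cdot y_{k,i-1}\big).
\]
If all $G_i$ vanish, then $p_k=p_{ki}=p_{k+1}$ because $R_{s,j}(0)=1$. Since $p_{k+1}$ is arbitrary, we get $y_{k+1}=y_k+h\sum_ib_iK_i$. For general $G_i$, comparing the coefficients of $y_k$ and of $K_i$ then gives
\[
p_k=p_{k+1}+h\sum_ib_iG_i,\qquad
p_{ki}=p_{k+1}+h\sum_j\frac{b_ja_{ji}}{b_i}G_j,
\]
which is the double adjoint.

(ii) Written forward in time, the costate method has weights $b_i$ and coefficients $\hat a_{ij}=b_j-b_ja_{ji}/b_i$. A partitioned method with common weights has order $1$ if $\sum_i b_i=1$, and order $2$ if in addition $\sum_{i,j}b_ia_{ij}=\sum_{i,j}b_i\hat a_{ij}=\frac12$ \cite[Sect.~III.2]{HLW06}. By (i),
\[
R_{s,s}(z)=1+z\sum_ib_i+z^2\sum_{i,j}b_ia_{ij}+\bigo(z^3).
\]
By \eqref{eq:last} and \eqref{eq:par}, $R_{s,s}'(0)=1$ for both methods and $R_{s,s}''(0)=1$ for RKC. Hence $\sum_ib_i=1$, and for RKC we obtain $\sum_{i,j}b_ia_{ij}=\frac12$ and $\sum_{i,j}b_i\hat a_{ij}=1-\frac12=\frac12$.
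\end{proof}

\begin{remark}
The passage from the order of the partitioned method to error estimates for the discrete optimum is the general theory of \cite{Hager00}, on which \cite{AV21} also relies. We do not reprove it. It assumes smoothness and coercivity of the problem, and positivity of the weights, which is Theorem~\ref{th:order}(i).
\end{remark}

\section{A numerical example}\label{sec:num}

We illustrate the formulas on a case that can be computed exactly by hand. Take RKC with $s=3$ and $\eta=9$, so that $\omega_0=2$, $(t_1,t_2,t_3)=(2,7,26)$, $\omega=\frac{15}{16}$ and $\sigma=\frac{416}{675}$. Then
\[
(\mu_1,\mu_2,\mu_3)=\Big(\frac{15}{32},\frac{15}{28},\frac{105}{208}\Big),\qquad
(\nu_2,\nu_3)=\Big(\frac87,\frac{14}{13}\Big).
\]
Running \eqref{eq:alpha} and \eqref{eq:costate} directly gives $(\alpha_1,\alpha_2,\alpha_3)=\frac1{675}(480,448,416)$ and
\[
R_{3,1}=1+\frac{15}{32}z,\qquad
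R_{3,2}=1+z+\frac{15}{64}z^2,\qquad
R_{3,3}=1+z+\frac{z^2}2+\frac5{64}z^3.
\]
With $x=2+\frac{15}{16}z$, these polynomials are $x/2$, $(4x^2-1)/15$ and $(259+16T_3(x))/675$, in agreement with Theorem~\ref{th:damp}. At the endpoint $z=-\frac{64}{15}$ they take the values $-1$, $1$ and $-\frac{157}{675}$. The weights are $(b_1,b_2,b_3)=\frac1{45}(15,16,14)$.

\end{document}
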